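# ATR⁺⁺ Without Parent Keys: A Triple-Logarithmic Attention-Depth Threshold for Causal Hybrids on One Fixed Grammar

Claude

*Autonomous unpublished manuscript*

## Abstract

The ATR⁺⁺ benchmark asks for the $k$-hop ancestor of a marked token in the latent tree of a sentence drawn from a probabilistic context-free grammar (PCFG). Its $(k+1)$-layer Transformer solution assumes that every token displays the key of its parent. Its memory lower bound concerns streaming models on a planted distribution. We remove the keys and sample from the grammar itself. For one unambiguous PCFG with ten terminals and every fixed $k\ge1$, we determine the required number of attention layers up to an additive constant.

Our models are causal hybrids of attention and recurrent layers that answer in one forward pass. They have $W$ bits of attention accumulators per token and layer, and $W$ bits of recurrent state in total. Take a random sentence of length $n$ and a uniformly random query. For $\log^2n\le W\le n^{1/4}$, put
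$$\Lambda=\log_2\log_2\frac{\log n}{\log W}.$$
With at most $\Lambda-5$ attention layers, no model beats a coin flip by more than $o(1)$. With at most $\Lambda+7$ attention layers and two nonlinear recurrent layers, a model built for length $n$ reaches accuracy $1-o(1)$. At polylogarithmic width the threshold is therefore $\log_2\log_2\log_2n\pm O(1)$. If only the query may attend, then depth or width must be polynomial in $n$. The lower bounds use no complexity assumption.

## Table of Contents

1. Introduction
2. Related Work
3. A Key-Free ATR⁺⁺ Task
4. Model Class and Random-Walk Estimates
5. Upper-Bound Construction: Pointer-Jumping Across Scales
6. Lower Bound for Attention–Recurrence Hybrids
7. Lower Bound for Query-Only Attention
8. Discussion
9. Conclusion

## 1 Introduction

Following a binding and recovering a binding are different problems. A model follows a binding when the text names the parent of a token and the model looks that name up. It recovers a binding when the parent is determined only by the grammar.

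The ATR⁺⁺ paper [1] defines its task in the second sense. The tree is latent, and markers identify the queried occurrence. The construction in Section 5 of [1] works in the first sense, because it adds a parent key to every occurrence. Then $k+1$ lookups suffice, and each needs only $O(\log n)$ bits if keys are written in binary. The streaming lower bound of [1] does not apply to attention and, as that paper notes, needs an adversarial distribution.

We ask how far both results extend. Can a narrow model of bounded depth succeed without the keys? Can a lower bound hold against global attention on the sentences that a fixed PCFG typically produces?

We construct one grammar that answers both questions. With $\Lambda$ as above, $k$ fixed and $\log^2n\le W\le n^{1/4}$, we prove three statements about causal models that use one forward pass.

1. A hybrid with at most $\Lambda+7$ one-head attention layers and two nonlinear recurrent layers has accuracy $1-o(1)$ (Theorem 1).
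2. With at most $\Lambda-5$ attention layers, accuracy is at most $1/2+o(1)$, however the $W$ bits of recurrent state are divided among layers (Theorem 2). In particular, Transformers of constant depth with $W=n^{o(1)}$ do no better than a coin, even for $k=1$.
3. If only the query attends, accuracy is at most $1/2+o(1)$ until the number of attention layers or $W$ exceeds $n^{1/512}$ (Theorem 3).

The parse of our sentences follows a ball through a random shell game, starting from the last token. A causal model meets the moves in the wrong order, so each position must prepare for many possible balls. The document splits into $\Theta(\log(\log n/\log W))$ distance scales, and one attention layer can double the number of scales that a prepared answer spans. The lower bound shows that no method does essentially better.

## 2 Related Work

**Tree retrieval and pointer doubling.** Associative Treecall is due to Arora et al. [2], and its multi-hop version to [1]. Sanford, Hsu and Telgarsky [3] solve $k$-hop induction with $\lfloor\log_2k\rfloor+2$ layers, and show that logarithmic depth is necessary under a conjecture on parallel computation. Our construction uses their doubling step.

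**Unconditional multi-layer lower bounds.** The closest work is by Chen, Peng and Wu [4]. They prove that $L$-layer decoders of width at most $n^{2^{-4L}}$ cannot solve a sequential composition task. Ye et al. [5] extend this to hybrids, and Eitan, Yehudai and Maron [6] give a stronger bound for a single hybrid block.

We take two ideas from [4]: blocks that grow rapidly with their distance from the query, and a product family of inputs that later blocks cannot tell apart. The depth bounds in [4, 5] are numerically larger than ours. They concern worst-case correctness on function tables laid out according to $L$. Here one grammar defeats every constant depth on typical sentences, and the bound is matched up to an additive constant.

**Grammars and average-case hardness.** Log-precision Transformers of constant depth fail on some regular languages if $\mathsf{TC}^0\ne\mathsf{NC}^1$ [7, 8]. With logarithmic depth and polynomial padding they recognize all context-free languages [9]. Unconditional results are known for restricted attention, including hard attention [10] and, in the average case, sparse attention [11]. We allow dense attention and arbitrary feed-forward maps.

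**Borrowed tools.** The shell game is a variant of Yadin's mixer chain [12]. Lemma 2(c) is a discrete form of Liggett's inequality for symmetric exclusion [13]. Conditional resampling is familiar from information inequalities [14], and the normalization of grammar weights is standard [15]. Section 7 follows the round-by-round pointer-chasing argument of Nisan and Wigderson [16].

## 3 A Key-Free ATR⁺⁺ Task

Logarithms are base 2, and implied constants may depend on the fixed hop count $k$. We index the document from its end. It is $w_n\cdots w_2w_1$, and we write $w=w_1\cdots w_n$.

**Terminals and their distribution.** There are two brackets, $\langle$ and $\rangle$, and eight *content letters*
$$a=(d,s,f)\in\{+1,-1\}\times\{0,1\}\times\{0,1\}.$$
We call $d$ the move, $s$ the swap bit and $f$ the flip bit.

Generate $w_1,w_2,\dots$ in turn. With probability $1/2$ the next letter is $\langle$. Otherwise it is $\rangle$ if some bracket is open, and a uniform content letter if none is. Let $\mathcal D_n$ be the law of the first $n$ letters, and call words of positive probability *admissible*.

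The *layout* of $w$ records its brackets and the positions of its content letters. Given the layout, the content letters are independent and uniform.

**The shell game.** A ball has a state in $\Omega=\mathbb Z\cup\{\star\}$ and a color in $\{0,1\}$. It starts in state $\star$ with color 0. Brackets do nothing. A content letter $(d,s,f)$ acts in two steps.

1. If $s=1$, the states $\star$ and $0$ are exchanged.
2. If the state is now $\star$, the ball is *carried*, and $f$ is added to its color modulo 2. Otherwise $d$ is added to the state.

One may picture a dealer walking along a row of cups with one more cup in hand. The state $\star$ is the cup in hand, and an integer is the dealer's offset from the ball. Each letter permutes $\Omega$. Let $\kappa_v$ be the color after $w_1\cdots w_v$.

**The grammar.** We give rules for $w$. Reversing every right-hand side gives the document grammar $G$.

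Below, $\kappa\in\{0,1\}$, $d=\pm1$ and $\sigma\in\{\star,0\}$. Square brackets mark optional symbols, $a^d$ is any content letter with move $d$, and $\Phi_\kappa$ abbreviates the string $\langle\,[F_\kappa]\,\rangle$.
$$
\begin{aligned}
F_\kappa&\to\Phi_\kappa\,[F_\kappa]\\
V_\kappa&\to\langle\,[F_\kappa]\,[V_\kappa]\\
R^d_\kappa&\to\Phi_\kappa R^d_\kappa\ \mid\ a^{-d}\ \mid\ a^dR^d_\kappa R^d_\kappa\\
U^d_\kappa&\to\Phi_\kappa\,[U^d_\kappa]\ \mid\ V_\kappa\ \mid\ a^d\,[R^d_\kappa]\,[U^d_\kappa]\\
S^\sigma_\kappa&\to\Phi_\kappa\,[S^\sigma_\kappa]\ \mid\ V_\kappa .
\end{aligned}
$$
For every content letter $a=(d,s,f)$ we add
$$
\begin{aligned}
S^\sigma_\kappa&\to a\,[S^\star_{\kappa\oplus f}]&&\text{if $a$ carries a ball in state $\sigma$},\\
S^\sigma_\kappa&\to a\,R^d_\kappa\,[S^0_\kappa]\ \mid\ a\,[U^d_\kappa]&&\text{otherwise}.
\end{aligned}
$$
The start symbol is $S_0^\star$. The head of an $F_\kappa$-rule is its $\langle$ if $\kappa=0$ and its $\rangle$ if $\kappa=1$. Every other rule is headed by its first symbol as written above. The head terminal of a rule is the parent of the head terminals of the rule's other symbols.

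The nonterminals derive the following nonempty words.

- $F$ derives the balanced bracket words.
- $V$ derives the bracket words that begin with a $\langle$ that is never closed.
- $R^d$ derives the admissible words whose running sum of moves first equals $-d$ at the last letter.
- $U^d$ derives the admissible words whose running sum never equals $-d$.
- $S$ derives all admissible words.

Each word has exactly one derivation from the corresponding nonterminal. Both claims follow by induction on length. The rules split a word according to its first letter and to whether, and where, the bracket depth or the running sum first returns.

**Rule probabilities.** Give each bracket weight $1/4$ and each content letter weight $1/32$. An admissible word of length $m$ then has weight $2^{-m}\mathcal D_m(w)$. So the total weight $z_X$ of the words derived from a nonterminal $X$ lies in $(0,1]$.

Assign to the rule $X\to\alpha$ the product of the terminal weights and the values $z_Y$ occurring in $\alpha$, divided by $z_X$. These probabilities sum to 1 for each $X$, and they telescope along a derivation. Thus $G$ is a PCFG that does not depend on $n$. Conditioned on length $n$, it generates $w\sim\mathcal D_n$.

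**Queries and labels.** The query names a uniform index $v\in\{1,\dots,n\}$, and the label is the type of $\mathrm{anc}_k(v)$. No parent keys are shown. Accuracy is the probability of the correct label over $w\sim\mathcal D_n$ and $v$.

**Lemma 1.** With probability $1-O(n^{-1/2})$, the label is $\langle$ if $\kappa_v=0$ and $\rangle$ if $\kappa_v=1$. The expected number of content letters in $w$ is at most $\sqrt n$.

*Proof.* The bracket depth after $n$ letters has second moment at most $n$, so its mean is at most $\sqrt n$. Its drift is $1/2$ at depth zero and 0 elsewhere. Hence at most $2\sqrt n$ letters are read at depth zero in expectation, and each of them is a content letter with probability $1/2$.

Inside an $R$- or $U$-constituent, the state before every letter is a nonzero integer, so the ball is not carried. It follows that the subscript of every nonterminal is the color at the start of its yield.

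Suppose $v$ lies in a maximal $F$-constituent, at tree distance at least $k$ from its head. Then $\mathrm{anc}_k(v)$ heads an $F_{\kappa_v}$-rule, which gives the stated label.

It remains to count the other nodes. An $F$-head has at most three children, so each maximal $F$-constituent contains fewer than $3^k$ of them. A rule for any other nonterminal introduces at most two terminals and one maximal $F$-constituent. If it introduces any, its first terminal is read at depth zero or is never closed. In expectation at most $3\sqrt n$ such rules are used. ∎

By Lemma 1, the task is to predict $\kappa_v$, and a coin has accuracy $1/2-o(1)$.

## 4 Model Class and Random-Walk Estimates

**Networks.** The input has $n$ document positions followed by one query position. All maps below are arbitrary and may depend on $n$ and on positions.

- A *recurrent layer* passes one register from left to right over the activations. Each position updates its activation from the register it sees.
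- In an *attention layer*, each position has its own register, which scans the activations from the left end up to that position. The transitions may depend on the owner's activation. The owner then updates its activation from the final register.

An *$(L,W)$-network* has $L$ attention layers with $W$-bit registers. It may have any number of recurrent layers, placed anywhere, whose registers total at most $W$ bits. It answers from the final activation of the query.

Softmax attention with finite-precision running sums is such a layer, with $W=O(\text{heads}\times\text{head dimension}\times\text{precision})$. State-space layers, linear attention and local convolutions are recurrent layers.

If each occurrence and the query are spelled with $q$ tokens, merging those tokens multiplies $W$ by at most $q$. Internal randomness, and occurrence identifiers that are independent of $w$, can be fixed by averaging.

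**Two standard facts.** Let $\zeta_c$ be the time a simple random walk takes to reach 0 from $c$. The reflection principle and $\binom{i}{\lfloor i/2\rfloor}\le2^i/\sqrt i$ give
$$\Pr[\zeta_c>i]\le|c|/\sqrt i,\qquad \mathbb E\min(\zeta_c,t)\le2|c|\sqrt t.\tag{1}$$
The index $\pi(t)$ of the $t$-th content letter of $w_1w_2\cdots$ is distributed as $\zeta_t$. To see this, count $\langle$ as $+1$ and every other letter as $-1$.

For finite random variables $Y,Z$ and any function $\psi$, the Donsker–Varadhan inequality states that
$$\mathbb E\,\psi(Y,Z)\le I(Y;Z)+\log\mathbb E\,2^{\psi(Y',Z)},\tag{2}$$
where $Y'$ has the law of $Y$ and is independent of $Z$.

**How a block spreads balls.** Define the *offset* of a state by $\varphi(\star)=0$ and $\varphi(c)=c$, and write $|\sigma|=|\varphi(\sigma)|$. Call the states $\star$ and $0$ *near*.

**Lemma 2.** Let $g$ be the permutation of $\Omega$ induced by $t\ge1$ independent uniform content letters. Let $m_\sigma$ be the law of $g(\sigma)$ given their moves.

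(a) A ball started at $\sigma$ is carried at most $\sqrt t$ times in expectation. The probability that it is never carried is at most $(2|\sigma|+4)/\sqrt t$.

(b) Appending letters never increases $\|m_\sigma\|_2$, and
$$\mathbb E\|m_\sigma\|_2^2\le2|\sigma|t^{-1/2}+9t^{-1/4}.$$

(c) For finite sets $\mathcal P,\mathcal T\subset\Omega$,
$$\mathbb E\big[2^{|g(\mathcal P)\cap\mathcal T|}\ \big|\ \text{moves}\big]\le\exp\Big(\sqrt{|\mathcal T|}\sum_{\sigma\in\mathcal P}\|m_\sigma\|_2\Big).$$

*Proof.* (a) A near ball is carried with probability $1/2$, independently of the move. The offset changes by the move exactly when the ball is not carried. So the absolute offset has drift $1/2$ at near states and 0 elsewhere. The expected number of carries therefore equals the expected total gain in absolute offset. This is at most $\sqrt{|\sigma|^2+t}-|\sigma|\le\sqrt t$.

The first carry is preceded by an initial wait distributed as $\zeta_{\varphi(\sigma)}$, and by a number of failed attempts with mean 1. Each failure costs time distributed as $1+\zeta_1$. By (1), the time of the first carry, truncated at $t$, has mean at most $2|\sigma|\sqrt t+(1+2\sqrt t)+1$. Apply Markov's inequality.

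(b) Given its move, a letter averages the masses at $\star$ and 0 and then permutes the states. This cannot increase the norm.

Run two balls from $\sigma$ with common moves and independent swap bits. Let $\Delta_i$ be the difference of their offsets after $i$ letters. The expected squared norm at time $i$ is the probability that their states agree. By monotonicity,
$$t\,\mathbb E\|m_\sigma\|_2^2\le\mathbb E\,\#\{0\le i<t:\Delta_i=0\}.$$

The process $\Delta$ makes a fair $\pm1$ step when exactly one ball is carried, and otherwise stays put. Part (a) gives $\mathbb E\Delta_t^2\le2\sqrt t$.

Call $i<t$ a *meeting* if both balls are near. The drift of $|\Delta|$ is $1/2$ at meetings and is never negative. Hence the expected number of meetings is at most $2\,\mathbb E|\Delta_t|\le3t^{1/4}$.

If $i\ge1$ and both offsets equal the same nonzero value, then neither ball was just carried, so $\Delta_{i-1}=0$. Every zero of $\Delta$ therefore lies in one of two kinds of stretch. One is the initial wait before the first near state. The other runs from a meeting until just before the first ball is next near. By (1), their truncated lengths have means at most $2|\sigma|\sqrt t$ and $1+2\sqrt t\le3\sqrt t$, respectively. The expected number of zeros is thus at most $2|\sigma|\sqrt t+9t^{3/4}$.

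(c) Fix the moves, and consider one letter with move $d$. For a positive function $\lambda$ on $\Omega$, let $\bar\lambda(\sigma)$ be the mean of $\lambda$ at the next state.

The expected product of $\lambda$ over the image of $\mathcal P$ is at most $\prod_{\sigma\in\mathcal P}\bar\lambda(\sigma)$. Equality holds unless $\mathcal P$ contains both near states. In that case their images form the pair $\{\star,d\}$, and
$$\lambda(\star)\lambda(d)\le\Big(\frac{\lambda(\star)+\lambda(d)}2\Big)^2.$$
Distinct states stay distinct, so we can iterate from the last letter to the first. Starting from $\lambda=1+\mathbf 1_{\mathcal T}$ gives the bound $\prod_{\sigma\in\mathcal P}(1+m_\sigma(\mathcal T))$. Finally, $m_\sigma(\mathcal T)\le\sqrt{|\mathcal T|}\,\|m_\sigma\|_2$. ∎

## 5 Upper-Bound Construction: Pointer-Jumping Across Scales

**Theorem 1.** For large $n$ and $\log^2n\le W\le n^{1/4}$, some $(L,W)$-network with $L\le\Lambda+7$ has accuracy $1-o(1)$, uniformly in $W$. It uses one softmax head per attention layer and two nonlinear recurrent layers.

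Every attention layer will be an exact-match lookup with integer keys and values of $O(\log n)$ bits. For a query $x$ and key $y$, the score $\alpha(2xy-y^2)$ with a large enough $\alpha=O(\log n)$ implements this after rounding. It needs registers of $O(\log n)$ bits.

**Scales.** Put $n_j=\lfloor n^{0.9^j}\rfloor$, and let $I_j$ be the segment of $w$ with indices in $(n_{j+1},n_j]$. Thus $I_0$ is leftmost in the document.

Let $K$ be least with $n^{0.9^K}\le W/8$, and call $w_1\cdots w_{n_K}$ the *tail*. Since $1/\log(10/9)<6.6$ and $2^\Lambda\ge2$, we have $2\le K\le8\cdot2^\Lambda$ for large $n$. Also $n_K\ge(W/8)^{0.9}-1\to\infty$.

Call an instance *typical* if $v\in I_0$ and, for every $j\le K$:

- the word $w_1\cdots w_{n_j}$ has at most $n_j^{0.55}$ content letters;
- it leaves the ball in a state with $|\sigma|\le n_j^{0.3}$.

By Lemma 1, the number of content letters in this word has mean at most $\sqrt{n_j}$. Hence so does the squared offset. Markov's inequality shows that an instance is atypical with probability at most $n^{-0.1}+\sum_{j\le K}2n_j^{-0.05}=o(1)$.

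**Cell layout.** For $j<K$, put $E_j=\lfloor n_j^{0.55}\rfloor$. Create a *cell* $(j,\sigma,e)$ for every state with $|\sigma|\le n_{j+1}^{0.3}$ and every $0\le e\le E_j$.

There are $O(n_j^{0.82})$ such cells, while $|I_{j+1}|=(1-o(1))n_j^{0.9}$. Assign them to distinct positions of $I_{j+1}$. Cells with the same $(j,\sigma)$ are consecutive, with $e$ increasing from left to right.

**Replaying each segment.** The first recurrent layer counts content letters from the left within each segment. It keeps the total $c_j$ of $I_j$ while crossing $I_{j+1}$, and keeps $c_0$ to the end. It also stores the tail, which takes $4n_K\le W/2$ bits.

In the first attention layer, cell $(j,\sigma,e)$ with $1\le e\le c_j$ fetches the content letter of rank $c_j+1-e$ from the left in $I_j$. The query fetches from position $v$ the number $b$ of content letters strictly to the left of $v$.

The second recurrent layer plays the game along the cells. At $e=0$ it resets to state $\sigma$ and color 0. At later cells it applies the fetched letter, if there is one. Cell $(j,\sigma,e)$ now holds the state and color change of a ball that enters $I_j$ at $\sigma$ and undergoes $\min(e,c_j)$ content letters.

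The two recurrent layers together use $W/2+O(\log n)\le W$ bits.

**Doubling.** For $j\ge1$, the end cell $(j,\sigma,E_j)$ holds a link $(j',\sigma',\kappa)$, initially with $j'=j-1$. The link asserts that a ball entering $I_j$ at $\sigma$ enters $I_{j'}$ at $\sigma'$, with its color changed by $\kappa$.

In one attention layer, every end cell whose link has $j'\ge1$ fetches the link of $(j',\sigma',E_{j'})$ and composes the two. That cell lies further left, so the lookup is causal.

On a typical instance, all cells along the true trajectory exist and their initial links are correct. Each round preserves correctness and doubles the number of segments spanned, until $I_0$ is reached. After $\lceil\log K\rceil$ rounds, all these links have $j'=0$.

**Reading out the color.** The query computes the state $\sigma$ and the color after the tail. One lookup at $(K-1,\sigma,E_{K-1})$ gives the state $\sigma'$ on entering $I_0$ and the intervening color change. A second lookup at $(0,\sigma',c_0-b)$ gives the remaining change up to $v$.

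This determines $\kappa_v$ on every typical instance, and Lemma 1 gives the label. The number of attention layers is $3+\lceil\log K\rceil\le\Lambda+7$. ∎

## 6 Lower Bound for Attention–Recurrence Hybrids

**Theorem 2.** Let $L\ge0$ and $W\ge2$ be integers with $\log n/\log W\ge64^{2^L+2}$. Every $(L,W)$-network has accuracy at most
$$\tfrac12+O\big(8^L/\sqrt W\big).$$
In particular, if $\log^2n\le W\le n^{1/4}$ and $L\le\Lambda-5$, its accuracy is at most $1/2+o(1)$.

The second statement follows from the first because $2^\Lambda\ge32\cdot2^L\ge6(2^L+2)$ and $8^L\le(\log\log n)^3$.

We will build many correlated documents, each with the correct distribution and all sharing their leftmost block. A single record will determine the network's answers on all of them, yet reveal little about the shared block. The true answers, in contrast, will behave like independent bits of that block.

**Blocks.** Put $J=2^L$ and $t_j=W^{2\cdot64^j}$ for $0\le j\le J+1$. Then $n\ge t_{J+1}^5$. By (1), with probability $1-O(1/W)$,
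$$\pi(2t_j)\le t_j^4\quad(1\le j\le J+1),\qquad v>t_{J+1}^4.$$
Fix a layout and a query with these properties. By Lemma 1, it suffices to bound the probability that a one-bit output equals $\kappa_v$.

Cut $w$ into consecutive blocks. For $j\le J$, block $j$ ends at content letter number $t_1+\dots+t_j$. Block 1 also contains the query position, and block $J+1$ is the remainder. *Cut $j$* separates block $j$ from block $j+1$.

Let $Y_j$ be the content letters of block $j$. These strings are independent and uniform. For $j\le J$, blocks $1,\dots,j$ occupy at most $2t_j^4$ positions. At least $t_{J+1}$ content letters of block $J+1$ precede $v$ in $w$.

Set
$$N_j=t_{j-1}^5,\qquad P_j=N_1\cdots N_j\le t_{j-1}^6,\qquad P_0=1,\qquad\delta=2J(L+1)/W.$$

**Resampled documents.** We define records $H_0,\dots,H_J$, with $H_0$ empty. At step $j$, draw copies $Y_j^1,\dots,Y_j^{N_j}$ independently from the conditional law of $Y_j$ given $(H_{j-1},Y_{>j})$. For an index tuple $u$, write $Y^u_{<j}=(Y_1^{u_1},\dots,Y_{j-1}^{u_{j-1}})$.

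Let $Q_j$ list the following data.

- It lists the recurrent registers at cut $j$. By causality they depend only on $Y_{>j}$.
- For every $(u_1,\dots,u_{j-1})$, consider the run on $(Y^u_{<j},Y_j^1,Y_{>j})$. For every attention layer and every position in blocks $1,\dots,j-1$, it lists the content of that position's register at cut $j$.

Put $H_j=(H_{j-1},Y_j^1,\dots,Y_j^{N_j},Q_j)$. By construction, for every $i\le N_j$,
$$(H_{j-1},Y_j^i,Y_{>j})\ \overset{d}{=}\ (H_{j-1},Y_j,Y_{>j}).\tag{3}$$
Induction on $j$ shows that each of the $P_J$ documents $(Y_1^{u_1},\dots,Y_J^{u_J},Y_{J+1})$ has the original law.

**Lemma 3 (small information).** For $j\le J$, the quantity $D_j=I(H_j;Y_{>j})$ is at most $\delta P_j$.

*Proof.* Since $Y_j$ and $Y_{>j}$ are independent,
$$I(H_{j-1};Y_{>j})+I(Y_j;Y_{>j}\mid H_{j-1})=I(H_{j-1};Y_{>j}\mid Y_j)\le D_{j-1}.$$
The copies are independent given $(H_{j-1},Y_{>j})$. By subadditivity of entropy, their joint information about $Y_{>j}$, given $H_{j-1}$, is at most $N_j\,I(Y_j;Y_{>j}\mid H_{j-1})$.

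The string $Q_j$ has at most $W+2LWP_{j-1}t_{j-1}^4$ bits. Since $t_{j-1}\ge W^2$, this is at most $2(L+1)P_j/W$. Therefore
$$D_j\le N_jD_{j-1}+2(L+1)P_j/W.$$
Divide by $P_j$ and sum, using $D_0=0$. ∎

**Lemma 4 (the record determines the outputs).** The network's outputs on all $P_J$ documents are functions of $H_J$.

*Proof.* Call $y_{>j}$ *compatible* with a value $h_j$ of $H_j$ if the pair has positive probability. A compatible string reproduces the data $Q_j$ listed in $h_j$. By (3), extending it with any copy of block $j$ from $h_j$ gives a string compatible with the earlier record $h_{j-1}$.

Let *stage $r$* mean the activations entering attention layer $r+1$, with stage $L$ the final activations. We prove the following claim by induction on $r$.

> Let $i\ge1$ and $i'=i+2^r-1\le J$. Fix a value of $H_{i'}$, and choose one copy of each block $1,\dots,i'$. Then stage $r$ on blocks $1,\dots,i$ is the same for all compatible $y_{>i'}$.

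For $r=0$, these activations depend only on the chosen copies and on the recurrent registers at cut $i$. Those registers are recorded.

For the step from $r$ to $r+1$, put $j=i+2^r$ and $i'=j+2^r-1$. Fix $h_{i'}$ and the copies, and let $y_{>i'}$ vary over compatible strings. In each resulting document, the part beyond any cut $j''\le i'$ is compatible with $h_{j''}$. The claim for $(r,j)$ shows that stage $r$ is constant on blocks $1,\dots,j$.

Take a position $x$ in blocks $1,\dots,i$, and consider its register in attention layer $r+1$. The content at cut $j$ depends only on $y_{>j}$ and on the stage-$r$ activation of $x$.

Replace the chosen copy of block $j$ by the first copy. This does not change $y_{>j}$. It does not change the activation of $x$ either: both versions are compatible with $h_{j-1}$, and the claim for $(r,i)$ applies because $j-1=i+2^r-1$. So the register content at cut $j$ is the one listed in $Q_j$.

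After cut $j$, the register scans only constant activations. Attention layer $r+1$ therefore has constant output on blocks $1,\dots,i$. The recurrent registers at cut $i$ are listed in $Q_i$, so stage $r+1$ is constant there too.

The lemma is the case $i=1$, $r=L$. ∎

**Lemma 5 (the balls separate).** Let $\mathcal P_j$ be the set of states reached after block $j$, over all $P_j$ choices of copies. Then $\mathbb E|\mathcal P_J|\ge(1-2J\delta)P_J$.

*Proof.* We have $\mathcal P_0=\{\star\}$. Fix $j$, and let $g^i$ be the permutation induced by $Y_j^i$. Define
$$\mathcal T_i=\bigcup_{i'<i}g^{i'}(\mathcal P_{j-1}),\qquad X_i=|g^i(\mathcal P_{j-1})\cap\mathcal T_i|.$$
Then $|\mathcal P_j|=\sum_i(|\mathcal P_{j-1}|-X_i)$.

Both $\mathcal P_{j-1}$ and $\mathcal T_i$ are determined by $Z=(H_{j-1},Y_{>j},Y_j^1,\dots,Y_j^{i-1})$. Conditional independence and (3) give
$$I(Y_j^i;Z)=I(Y_j;H_{j-1}\mid Y_{>j})\le D_{j-1}.$$

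Every $\sigma\in\mathcal P_{j-1}$ has $|\sigma|\le2t_{j-1}$, and $|\mathcal T_i|\le P_j$. Consider the following function of the moves of $Y_j^i$:
$$\nu=\sqrt{P_j}\sum_{|\sigma|\le2t_{j-1}}\|m_\sigma\|_2.$$
The sum has at most $6t_{j-1}$ terms. The marginal law of $Y_j^i$ is uniform, so Lemma 2(b) gives $\mathbb E\|m_\sigma\|_2^2\le11t_{j-1}^{-16}$ for each term. Hence
$$\mathbb E\,\nu\log e\le30\,t_{j-1}^{-4}\le\delta.$$

Apply (2) with $\psi=X_i-\nu\log e$. By Lemma 2(c), the logarithm in (2) is at most 0. Thus $\mathbb EX_i\le D_{j-1}+\delta\le2\delta P_{j-1}$. It follows that
$$\mathbb E|\mathcal P_j|/P_j\ge\mathbb E|\mathcal P_{j-1}|/P_{j-1}-2\delta.$$
Summing over $j$ proves the lemma. ∎

**Proof of Theorem 2.** Write $P=P_J$. Using only $H_J$, select one index tuple for each state in $\mathcal P_J$. Call a selected tuple *active* if its ball is carried in block $J+1$ before $v$. Let $A$ be the number of active tuples, and let $C$ be the number of them answered correctly.

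Each document has the original law. By Lemma 2(a), its ball fails to be carried there with probability at most $(4t_J+4)/\sqrt{t_{J+1}}\le\delta$. Lemma 5 then gives
$$\mathbb EA\ge(1-(2J+1)\delta)P.$$

By Lemma 4, we may regard the outputs as fixed functions of $H_J$. Replace $Y_{J+1}$ by an independent copy, keep these outputs, and condition on $H_J$ and on the copy's moves and swap bits.

The selected balls stay in distinct states, so each letter carries at most one of them. The active balls therefore collect disjoint nonempty sets of flip bits, and their colors at $v$ are independent fair bits. By Hoeffding's lemma, in this experiment
$$\log\mathbb E\,2^{\lambda(C-A/2)}\le\lambda^2P/8\qquad(\lambda>0).$$

Return to the true joint law. Inequality (2) and Lemma 3, with $\lambda=\sqrt{8\delta}$, give
$$\mathbb E[C-A/2]\le\delta P/\lambda+\lambda P/8\le\sqrt\delta\,P.$$
The network's success probability is the expected fraction of the $P$ documents that it answers correctly. This is at most
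$$\frac{\mathbb E[P-A+C]}P\le\frac12+(J+1)\delta+\sqrt\delta=\frac12+O\big(8^L/\sqrt W\big).\qquad∎$$

## 7 Lower Bound for Query-Only Attention

Call a network *query-only* if its attention layers change only the activation of the query. With parent keys, $k+1$ such layers solve the task. This class also appears among the controls proposed in Section 7 of [1].

**Theorem 3.** Let $B=\lfloor n^{1/512}\rfloor$. Every query-only $(L,W)$-network with $L,W\le B$ has accuracy at most $1/2+O(1/B)$.

**Blocks.** Assume $B\ge2$, and put
$$t=B^{120},\qquad T=B^{128}\le n^{1/4},\qquad\eta=B^{-2},\qquad\ell=B^{10}.$$
By (1), with probability $1-O(n^{-1/8})$ at least $T$ content letters precede $v$ in $w$. Fix such a layout and query. As before, it suffices to bound the probability of predicting $\kappa_v$.

Extend the content sequence by independent letters, and let $\xi_i$ be the sum of its first $i$ moves. Set $\tau_0=0$, and let $\tau_r$ be the first $i\ge\tau_{r-1}+t$ with $\xi_i=0$. By (1), each difference $\tau_r-\tau_{r-1}$ exceeds $t+tB^6$ with probability at most $B^{-3}$. So the event $\mathcal E=\{\tau_{L+1}+t\le T\}$ has probability $1-O(B^{-2})$.

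For $r\le L+1$, let $Y_r$ consist of content letters $\tau_{r-1}+1,\dots,\tau_r$. Let $Y_{L+2}$ be the remaining content letters of the document. Write $\sigma_r$ for the state after block $r$.

The difference between $\xi_i$ and the ball's offset is a martingale that moves only when the ball is carried. Lemma 2(a) and optional stopping give $\mathbb E[|\sigma_r|\,;\,\tau_r\le T]\le T^{1/4}$.

Call $\sigma$ *diffuse* for a block if $\|m_\sigma\|_2\le\eta/(4\ell)$ for that block's moves. Apply Lemma 2(b) to the $t$ fresh letters after $\tau_r$, then use monotonicity and Markov's inequality. For $0\le r\le L$ this gives
$$\Pr[\mathcal E,\ \sigma_r\text{ is not diffuse for block }r+1]\le16B^{24}(2B^{-28}+9B^{-30})=O(B^{-4}).\tag{4}$$
Similarly, by Lemma 2(a), the probability that $\mathcal E$ holds and the ball is not carried in block $L+2$ before $v$ is $O(B^{-28})$.

**Reduction to a protocol.** Condition on a sequence of moves in $\mathcal E$ and on the swap bits of block $L+2$. Give each block to a player.

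The players simulate the network in $L+1$ passes, speaking publicly in the order $L+2,\dots,1$. The first pass transmits the recurrent registers, after which every player knows all activations in its block. Each later pass transmits the query's register in one attention layer. The query's activation is a function of earlier messages, so it is public.

The transcript has at most $(L+1)(L+2)W\le6B^3$ bits. Given any prefix of it, the players' inputs remain independent.

Let $Z_r$ consist of the first $r$ passes and $Y_1,\dots,Y_r$. Let $Z_r'$ consist of $Z_{r-1}$ and the messages of players $L+2,\dots,r+1$ in pass $r$. Independence has two consequences.

- The law of $Y_r$ given $Z_r'$ equals its law given $Z_{r-1}$.
- The law of $Y_{r+1}$ given $Z_r$ equals its law given $Z_r'$.

**One block per pass.** Let $\epsilon_r$ be the largest probability with which a list of at most $\ell$ states, chosen from $Z_r$, contains $\sigma_{r+1}$. If $\sigma_0=\star$ is diffuse for block 1, then $\epsilon_0\le\eta$.

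For $1\le r\le L$, call a state *exposed* if it is diffuse for block $r+1$ and some list of $\ell$ states contains its image with probability above $\eta$, given $Z_r'$. If at least $\ell$ states are exposed, let $\mathcal P$ consist of $\ell$ of them, and let $\mathcal T$ be the union of their lists. Otherwise let both sets be empty.

Let $X$ count the states of $\mathcal P$ that block $r+1$ maps into $\mathcal T$. Then $\mathbb EX\ge\eta\,\mathbb E|\mathcal P|$. Since $|\mathcal T|\le\ell^2$, Lemma 2(c) and (2) give
$$\mathbb E\big[X-\eta|\mathcal P|/2\big]\le I(Y_{r+1};Z_r')\le6B^3.$$
So at least $\ell$ states are exposed with probability at most $12B^{-5}$.

When fewer are exposed, they form a list chosen from $Z_r'$. By the first consequence above, such a list contains $\sigma_r$ with probability at most $\epsilon_{r-1}$. The second consequence then gives
$$\epsilon_r\le\epsilon_{r-1}+\eta+12B^{-5}+\Pr[\sigma_r\text{ is not diffuse for block }r+1].$$
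By (4), the average of $\epsilon_L$ over our conditioning is $O(1/B)$.

**The last block.** Consider the entry states whose balls are carried in block $L+2$ before $v$. As in Section 6, their color changes up to $v$ are independent fair bits.

The variable $Z'_{L+1}$ holds at most $6B^3$ bits of information about them. By Pinsker's inequality, the expected number that it predicts with conditional probability above $1/2+\eta$ is at most $3B^3/\eta^2=3B^7$. Except with probability $3B^{-3}$, these states form a list of size at most $\ell$. Such a list contains $\sigma_{L+1}$ with probability at most $\epsilon_L$.

The output, the state $\sigma_{L+1}$ and the color on entering the last block are functions of $Z_{L+1}$. That variable gives no more information about the last block than $Z'_{L+1}$ does. Adding the exceptional probabilities bounds the accuracy by $1/2+\eta+O(1/B)$. ∎

## 8 Discussion

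**What the keys supply.** On the same documents, parent keys allow $k+1$ attention layers of logarithmic width. Theorem 2 shows that without them, no depth depending only on $k$ suffices at $W=n^{o(1)}$. The ambiguity model of ATR⁺⁺ therefore affects the complexity of the task as well as its format.

**What the mechanism must do.** Theorem 1 uses attention to write intermediate bindings at document positions. Theorem 3 shows that some attention at those positions is necessary: at polylogarithmic width, forbidding it raises the depth from triple-logarithmic to polynomial. This is a structural form of the bind-then-read thesis of [1]. It does not constrain the intervention scores defined there.

**Direction matters.** Suppose the document is presented as $w_1\cdots w_n$. Then one recurrent layer computes every $\kappa_v$, and one lookup answers the query with accuracy $1-o(1)$. A grammar and its mirror image can thus have bounded and unbounded attention depth, respectively.

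**Limitations.** The grammar is designed, and the constants make the lower bounds purely asymptotic. The upper bound uses nonlinear recurrences and maps that depend on position and on $n$. For Transformers without recurrent layers we prove only the lower bounds, and their true depth may be larger. We do not treat generated chains of thought, long padding after the document, bidirectional attention or learning.

## 9 Conclusion

Without parent keys, one-hop ATR⁺⁺ on typical sentences of a fixed grammar already defeats every causal hybrid with constant attention depth and subpolynomial $W$. For $\log^2n\le W\le n^{1/4}$, the best accuracy on this grammar moves from $1/2+o(1)$ to $1-o(1)$ within a constant number of layers of $\log_2\log_2(\log n/\log W)$. Two questions remain open: whether attention alone attains this depth, and how much depth the typical sentences of a fixed PCFG can force.
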